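\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\N}{\mathcal N}\newcommand{\Sc}{\mathcal S_{b,e}}
\newcommand{\EF}{E_{\mathrm F}}\newcommand{\UF}{U_{\mathrm F}}
\newcommand{\Cfb}{C_{\leftarrow}}\newcommand{\Qfb}{Q_{\leftarrow}}
\newcommand{\Ex}{\mathbb E}\newcommand{\K}{\mathcal K}\newcommand{\Q}{\mathcal Q}
\newcommand{\sX}{\mathsf X}\newcommand{\sZ}{\mathsf Z}
\newcommand{\bD}{\overline\Delta}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ev}[1]{\langle#1\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
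\title{The exchange rate of entanglement under classical feedback\\ and the exact capacities of scrambling channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Wilde's entanglement-of-formation potential bounds the feedback-assisted classical capacity by counting each stored ebit as one message bit. We ask what an ebit should count for, and whether the right value turns the bound into a capacity formula. For every finite-dimensional channel, weighting the entanglement term by $\eta\in[0,1]$ gives a convex family of weak converses that joins the entanglement-assisted capacity to Wilde's bound. We evaluate this family for the channel that applies a random Clifford unitary to $b+e$ qubits, discards $e$ of them, and reveals the unitary to the receiver. For $b\geq12$ and $e\geq1$, the unique optimal weight is $2b/(2b+e)$, and the classical and quantum capacities with classical feedback are exactly $2b^2/(2b+e)$ and $b^2/(b+e)$. In this range we determine the whole trade-off region for bits, qubits, and ebits. When $e=b$, feedback raises the classical capacity from at most one bit to exactly $2b/3$ bits. For smaller $b$, the two capacity formulas hold to within $\log_2(1+2^{-b})$. Exactness rests on a two-qubit entropic uncertainty relation with quantum side information whose remainder is quadratic in the bias of the measured system. We also show that the feedback protocol of Smith and Smolin is within $2/3$ of a bit of optimal for their phase-coupling channel, in prime dimension with Clifford rotations.
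\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\subsection{Background and motivation}
Classical feedback can increase the classical capacity of a quantum channel~\cite{BDSS06,SS09}. The known protocols work in two phases. Some channel uses, together with feedback, establish entanglement, and the remaining uses spend it on the message. Smith and Smolin obtained $\frac23\log_2d$ bits per use in this way from a channel whose unassisted capacity is at most two bits~\cite{SS09}. It is not evident that such protocols are optimal. A general code can interleave the phases, store mixed entangled states, and adapt its inputs to everything the receiver reports. The exact feedback capacities that we know of in the literature, such as those of entanglement-breaking, erasure, and certain flagged channels~\cite{BN05,DQSW19,Wilde26}, all equal the unassisted capacity.

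Wilde~\cite{Wilde26} recently controlled general codes with the potential
\begin{equation}
 \Q_\eta\coloneqq I(W;B'T)+\eta\,\EF(A';B'|WT)
 \label{eq:potential}
\end{equation}
at $\eta=1$. Here $W$ is the message, $T$ is the feedback transcript, and $A'$ and $B'$ are the laboratories of Alice and Bob. One use of a channel $\N$ raises $\Q_1$ by at most a quantity $\UF(\N)$, which therefore bounds the capacity.

The weight one is the value of an ebit in dense coding over a noiseless channel. A noisy channel can be good at creating entanglement and poor at spending it, and then this weight overpays for creation. This raises the question studied here: \emph{what is an ebit worth to a given channel, and does the potential with that weight give the capacity?} We answer it for a natural family of channels on which feedback provides a large advantage.

\subsection{Summary of results}
For $\eta\in[0,1]$, we identify the largest one-use increase $U_\eta(\N)$ of~\eqref{eq:potential}. It is convex in $\eta$, equals the entanglement-assisted capacity at $\eta=0$, and equals $\UF(\N)$ at $\eta=1$. Every feedback code that sends bits at rate $R_c$, sends qubits at rate $R_q$, and produces ebits at net rate $R_e$, with vanishing error, obeys
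\begin{equation}
 R_c+(2-\eta)R_q+\eta R_e\leq U_\eta(\N).
\end{equation}

Our main result concerns the \emph{scrambling channel}. For integers $b,e\geq1$, split the input into $b$ qubits $B$ and $e$ qubits $E$, and define
\begin{equation}
 \Sc(\rho)\coloneqq\Ex_V\big[\Tr_E[V\rho V^\dagger]\otimes\proj V\big],
 \label{eq:scrambler}
\end{equation}
where $V$ is uniform on the Clifford group of $b+e$ qubits modulo phases. Bob learns $V$ with the output. Alice can learn it only afterward, through feedback. Theorem~\ref{thm:main} states that, for $b\geq12$, the achievable triples with $R_c,R_q\geq0$ are exactly those satisfying
\begin{equation}
 R_c+2R_q\leq2b,\qquad (2b+e)R_c+2(b+e)R_q+2bR_e\leq2b^2.
 \label{eq:region}
\end{equation}
In particular, the classical and quantum capacities with feedback are
\begin{equation}
 \Cfb(\Sc)=\frac{2b^2}{2b+e},\qquad \Qfb(\Sc)=\frac{b^2}{b+e}.
 \label{eq:capacities}
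\end{equation}
For $b\geq12$, the only weight that gives the first formula is
\begin{equation}
 \eta_*\coloneqq\frac{2b}{2b+e}.
\end{equation}
Every rational number in $(0,1)$ is therefore the unique optimal weight of some channel. For every $b\geq1$, the values in~\eqref{eq:capacities} are achievable and are within $\log_2(1+2^{-b})$ of the capacities.

Data processing proves the converse up to one term, which measures how far Alice can bias a measurement of the discarded qubits. To remove that term, we prove that every state of two qubits $A$ and side systems $A',B'$ satisfies
\begin{equation}
 \Ex_P\big[H(P|B')+H(P|A')\big]\geq1+\frac1{277}\,\Ex_P\ev P^2,
 \label{eq:intro-ur}
\end{equation}
where $P$ is a uniformly random nonidentity Pauli observable on $A$. The constant does not depend on the dimensions of the side systems.

Finally, for the phase-coupling channel $\mathcal R_d$ of~\cite{SS09}, with $d$ prime and Clifford rotations, the weight $2/3$ gives
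\begin{equation}
 \tfrac23\log_2d\leq\Cfb(\mathcal R_d)\leq\tfrac23(\log_2d+1).
\end{equation}

\subsection{Relation to prior work}
The potential, its monotonicity under feedback, and the reduction from mixed to pure conditional states are due to Wilde~\cite{Wilde26}, who built on Ding \textit{et al.}~\cite{DQSW19}. Section~7.4 of~\cite{Wilde26} mentions a constant weight, in order to show that no positive weight recovers the unassisted capacity of a noisy depolarizing channel that is not entanglement breaking. Section~\ref{sec:amortization} below is a direct adaptation of his argument. Our contribution is the evaluation of the weighted bound and the proof that it can be tight. The endpoint $\eta=0$ also follows from Bowen's theorem~\cite{Bowen04}. Semidefinite feedback converses appear in~\cite{DKQSW23}, and the three-resource trade-off without feedback is treated in~\cite{WH12}.

The two-phase protocols originate with Bennett, Devetak, Shor, and Smolin~\cite{BDSS06}. They obtained the coefficients $2/3$ and $1/2$ for their retrocorrectable channels and left open whether other protocols do better. Leung, Lim, and Shor~\cite{LLS09} bounded the feedback-assisted quantum capacity of the erasure channel by balancing information delivered against information lost to the environment. That is the closest precedent for a fractional trade-off, although their upper and lower bounds do not meet. A random unitary followed by a partial trace is familiar from the Hayden--Preskill model~\cite{HP07}.

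The data-processing part of our converse follows the pattern of Han's inequality~\cite{Han78}, in the setting of commuting conditional expectations~\cite{GJL17}. Inequality~\eqref{eq:intro-ur} adds a remainder to an average of the uncertainty relation of~\cite{RB09,BCCRR10}; a remainder of a different kind, based on recovery maps, was given in~\cite{BWW16}. Our proof uses quadratic representations of entropy in the style of Lesniewski and Ruskai~\cite{LR99}. Extracting stability from such representations is an idea found in~\cite{CV20}. The intermediate statement that knowledge of a bit is nearly all or nothing resembles the polarization estimates of~\cite{HR18}.

\subsection{Organization}
Section~\ref{sec:model} defines the task and the bound, and Section~\ref{sec:amortization} proves the general converse. Section~\ref{sec:uncertainty} proves~\eqref{eq:intro-ur} and can be read independently of the coding problem. Section~\ref{sec:scrambling} determines the capacity region of the scrambling channel. Section~\ref{sec:rocket} treats phase coupling, and Section~\ref{sec:conclusion} concludes.

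\section{Notation, communication model, and channel bound}\label{sec:model}
This section collects the standard facts used later and fixes the operational conventions. All systems are finite dimensional, and logarithms are binary unless stated otherwise.

\subsection{Information quantities}
We write $S$ for von Neumann entropy, $H$ when the first argument is classical, $I$ for mutual information, and $D$ for relative entropy. Inside an entropy, an observable stands for its measurement outcome. Expectation values are denoted by $\ev P$.

The entanglement of formation $\EF$ is convex and does not increase on average under local instruments~\cite{BDSW96}. It is at least the coherent information, by concavity of conditional entropy. Conditioning $\EF$ on classical registers means averaging over their values. Let $J(E;F)$ be the supremum of $I(Z;F)$ over measurements of $E$ with outcome $Z$. For a pure state on $A'FE$, the Koashi--Winter identity~\cite{KW04} is
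\begin{equation}
 \EF(A';F)=S(F)-J(E;F).
 \label{eq:KW}
\end{equation}

A \emph{twirl} $\mathcal T$ is the uniform average of a finite group of unitary channels. It satisfies
\begin{equation}
 S(\mathcal T(\tau))-S(\tau)=D(\tau\|\mathcal T(\tau)).
 \label{eq:twirl}
\end{equation}
If $A'$ purifies $\tau$, and $\mathcal T_P$ pinches $\tau$ onto the eigenspaces of an observable $P$, then~\cite{Coles12}
\begin{equation}
 H(P|A')=S(\mathcal T_P(\tau))-S(\tau).
 \label{eq:pinch}
\end{equation}
Finally, every state of a qubit and two side systems obeys~\cite{RB09,BCCRR10}
\begin{equation}
 H(\sZ|B')+H(\sX|A')\geq1,
 \label{eq:RB}
\end{equation}
where $\sX$ and $\sZ$ are Pauli matrices.

\subsection{The feedback-assisted task}
We use the model of~\cite[Section~2.3]{Wilde26}, extended to qubits and ebits. The parties use $\N\colon A\to B$ exactly $n$ times. They may apply arbitrary local operations and keep quantum memories. Bob may send Alice unlimited classical information at any time. There is no other communication.

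Alice starts with a uniform message among $M$ possibilities and with an $L$-dimensional system that is maximally entangled with a reference. The parties also start with a maximally entangled state of Schmidt rank $K_0$. In the ideal final state, Bob holds the message and the $L$-dimensional system, and the parties share an independent maximally entangled state of rank $K_1$. The error is the trace distance from this ideal state.

A triple $(R_c,R_q,R_e)$ is achievable if there are codes with vanishing error for which $n^{-1}\log M$, $n^{-1}\log L$, and $n^{-1}\log(K_1/K_0)$ tend to its three entries. We require $K_0=1$ when $R_e\geq0$ and $K_1=1$ when $R_e\leq0$. The \emph{capacity region} is the closure of the set of achievable triples. The capacities $\Cfb$ and $\Qfb$ are the suprema of the achievable rates of the forms $(R_c,0,0)$ and $(0,R_q,0)$. As explained in~\cite{Wilde26}, average and maximum error give the same $\Cfb$.

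\subsection{The quantity \texorpdfstring{$U_\eta$}{U-eta}}
Fix a Stinespring isometry $A\to BE$ for $\N$. For a state $\rho_{AB'}$, let $\omega_{BEB'}$ be its image, and define
\begin{equation}
 g_\eta(\rho_{AB'})\coloneqq(1-\eta)S(B|B')_\omega+\eta J(E;BB')_\omega.
\end{equation}
The weighted channel bound is
\begin{equation}
 U_\eta(\N)\coloneqq\sup\left\{S(\N(\bar\rho_A))-\sum_mp_m\,g_\eta(\rho^m_{AB'})\right\},
 \qquad\bar\rho_A\coloneqq\sum_mp_m\rho_A^m.
 \label{eq:U}
\end{equation}
The supremum is over all systems $B'$ and all finite ensembles $(p_m,\rho^m_{AB'})_m$.

\begin{proposition}[Convexity and endpoints]\label{prop:endpoints}
The function $\eta\mapsto U_\eta(\N)$ is convex on $[0,1]$. Moreover, $U_1(\N)=\UF(\N)$, and $U_0(\N)$ is the entanglement-assisted classical capacity.
\end{proposition}
\begin{proof}
The objective is affine in $\eta$, so its supremum is convex. At $\eta=1$, discarding $B'$ cannot increase $J$. Thus $B'$ may be taken trivial, which gives the expression for $\UF$ in~\cite[Proposition~5.1]{Wilde26}. At $\eta=0$, weak monotonicity gives $-S(B|B')\leq S(B|E)$, with equality when $B'$ purifies the input. Concavity of $S(B|E)$ then reduces~\eqref{eq:U} to $\max_\rho[S(B)+S(B|E)]$. This is the formula of~\cite{BSST02}.
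\end{proof}

For $\eta<1$, the memory $B'$ cannot in general be dropped. It lowers the first term of $g_\eta$ and raises the second. Evaluating $U_\eta$ means controlling this competition for memories of arbitrary size.

\section{Weighted amortization and the feedback converse}\label{sec:amortization}
We first bound the effect of one transmission and then add the increments. The last subsection puts the bound in the form needed for our two applications.

\subsection{The one-step theorem}
\begin{theorem}[Weighted amortization]\label{thm:amortization}
Let $\eta\in[0,1]$. Let $\rho_{WA'AB'}$ be classical on $W$, and let $\omega$ result from applying $\N$ to $A$. Then
\begin{equation}
 I(W;B|B')_\omega+\eta\big[\EF(A';BB'|W)_\omega-\EF(A'A;B'|W)_\rho\big]\leq U_\eta(\N).
 \label{eq:amortization}
\end{equation}
The supremum of the left side over all such states equals $U_\eta(\N)$.
\end{theorem}
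\begin{proof}
For each value of $W$, choose a pure-state decomposition attaining the input entanglement of formation, and append its label to $W$. The input entanglement term is unchanged. The output entanglement term does not decrease, by convexity. The mutual information does not decrease, by the chain rule. We may therefore assume that the conditional states $\rho^m_{A'AB'}$ are pure.

In that case $\EF(A'A;B')_{\rho^m}=S(B')_{\rho^m}$, and~\eqref{eq:KW} applies to each output with $F=BB'$. The left side of~\eqref{eq:amortization} becomes
\begin{equation}
 S(B|B')_\omega-\sum_mp_m\,g_\eta(\rho^m_{AB'}).
\end{equation}
Since $S(B|B')_\omega\leq S(B)_\omega$, the inequality follows.

Conversely, take an ensemble in~\eqref{eq:U} and let $A'$ purify each member. Apply a uniformly random Weyl operator to $B'$ and append its label to $W$. The values of $g_\eta$ are unchanged, and now $S(B|B')_\omega=S(B)_\omega$.
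\end{proof}

\subsection{The operational converse}
\begin{theorem}[Feedback converse]\label{thm:converse}
For every $\eta\in[0,1]$, every triple in the capacity region of $\N$ satisfies
\begin{equation}
 R_c+(2-\eta)R_q+\eta R_e\leq U_\eta(\N).
\end{equation}
\end{theorem}
\begin{proof}
We convert the qubits into bits by dense coding. Give Bob the reference at the start. Alice applies one of the $L^2$ Weyl operators to her $L$-dimensional system, selected by a second uniform message, and then runs the code. Bob keeps the reference untouched and ends with a Bell measurement. Alice's Weyl operator is equivalent to its transpose on the reference, so the error does not increase. Let $W$ denote the pair of messages.

Initially, $\Q_\eta=\eta\log(LK_0)$. Neither term of~\eqref{eq:potential} increases under local operations or feedback. For the first term this is data processing, since Alice's operations leave the marginal on $WB'T$ unchanged. For the second it is monotonicity on average; see~\cite[Lemma~3.1]{Wilde26}. Theorem~\ref{thm:amortization}, applied conditionally on each value of $T$, shows that a channel use adds at most $U_\eta(\N)$.

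At the end, Fano's inequality bounds the first term below by $\log(ML^2)-o(n)$. By monotonicity and convexity, the conditional entanglement of formation is at least the coherent information of the output pair. Entropy continuity makes this at least $\log K_1-o(n)$. Hence
\begin{equation}
 \log(ML^2)+\eta\log K_1-\eta\log(LK_0)\leq nU_\eta(\N)+o(n).
\end{equation}
Divide by $n$ and take the limit.
\end{proof}

\subsection{Channels with a random flag}
\begin{lemma}\label{lem:flag}
Suppose that a channel draws $s$ from a fixed finite distribution, applies an isometry $V_s\colon A\to BE$, and outputs $B$ and $s$. Let $Z$ be the outcome of a basis measurement on $E$, and let $d_B$ be the dimension of $B$. Then
\begin{equation}
 U_\eta\leq\sup_{\rho_{AB'}}\Ex_s\Big[\log d_B-S(B|B')+\eta\big(S(BZ|B')-H(Z)\big)\Big],
 \label{eq:flag}
\end{equation}
where the entropies are evaluated for fixed $s$.
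\end{lemma}
\begin{proof}
The output entropy is at most $H(s)+\log d_B$. The environment holds a copy of $s$. Measuring that copy and $Z$ gives
\[
 g_\eta(\rho)\geq H(s)+\Ex_s\big[(1-\eta)S(B|B')+\eta I(Z;BB')\big].
\]
Subtract, and use $I(Z;BB')=H(Z)+S(B|B')-S(BZ|B')$.
\end{proof}

\section{An uncertainty relation with a bias term}\label{sec:uncertainty}
The scrambling channel has two optimal kinds of input. In one, Bob's memory purifies the input, and in the other, Alice's memory does. Flagged mixtures of the two are also optimal. The input is maximally mixed in all these cases. An exact converse must show that a bias in the input costs at least a constant times its square, near every such mixture and for every memory size. We first prove a statement about classical bits and then apply it to both memories.

\subsection{Two bits and their parity}
Suppose that two bits and their parity are pairwise independent given classical side information. Then, for each value of the side information, the bits are either both known or jointly uniform. The remaining uncertainty about one bit is consequently split equally between the two values of the other. The next lemma makes this conclusion stable for quantum side information.

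\begin{lemma}[Equal splitting of uncertainty]\label{lem:split}
Let $x,y\in\{\pm1\}$ be classical variables, possibly correlated with a quantum system $B'$, and let $z\coloneqq xy$. Define
\begin{align}
 \Sigma&\coloneqq I(x;y|B')+I(x;z|B')+I(y;z|B'),\\
 \Theta&\coloneqq\sum_{c=\pm1}c\,\Pr(y=c)\,H(x|B',y=c).
\end{align}
Then $\Theta^2\leq46\,\Sigma$.
\end{lemma}
\begin{proof}
We use natural logarithms in this proof and show that $|\Theta|\leq(\sqrt3+\sqrt{15})\sqrt\Sigma$. The statement in bits follows because $(\sqrt3+\sqrt{15})^2/\ln2<46$. Let $\alpha(x,y)$ be the subnormalized state of $B'$ for each outcome pair. By continuity, we may assume that all four operators are positive definite. Abbreviate $I_{vw}\coloneqq I(v;w|B')$.

\step{Entropies as quadratic maximizations.}
Fix $t\in[0,1]$. On functions from $\{\pm1\}^2$ to operators on $B'$, define the inner product
\begin{equation}
 \ev{f,g}\coloneqq\sum_{x,y}\Tr\big[f^\dagger\big((1-t)\alpha g+tg\alpha\big)\big],
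\end{equation}
where $f$, $g$, and $\alpha$ are evaluated at $(x,y)$. Multiplications by $x$, $y$, and $z$ are commuting self-adjoint unitaries. The constant function $\xi\coloneqq I$ is a unit vector. Let $\K$ be the space of constant functions. For $w\in\{x,y,z\}$, let $\K_w$ be the space of functions of $w$ alone. Denote the orthogonal projections onto these spaces by $\Pi$ and $\Pi_w$.

For distinct $v,w\in\{x,y,z\}$ and $|u|<1$, define
\begin{equation}
 q^v_u(f)\coloneqq2\re\ev{f,v\xi}-\ev{f,(1+uv)f}.
\end{equation}
Let $\zeta^v_u$ be its maximizer on $\K$, and let $p^{v|w}_u$ be its maximizer on $\K_w$. Let $\epsilon^{v|w}_u\geq0$ be the difference between the two maxima. The dependence on $t$ is suppressed. For a function $\phi$ of $(t,u)$, put
\begin{equation}
 \mathcal I[\phi]\coloneqq\frac12\int_0^1dt\int_{-1}^1du\,(1-|u|)\,\phi.
\end{equation}

Set $\sigma\coloneqq\sum\alpha$, $\delta\coloneqq\sum v\alpha$, and $\psi(u)\coloneqq\Tr[(\sigma+u\delta)\ln(\sigma+u\delta)]$. In an eigenbasis of $\sigma+u\delta$, with eigenvalues $\lambda_i$,
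\begin{equation}
 \int_0^1\max_\K q^v_u\,dt
 =\sum_{i,j}\int_0^1\frac{|\delta_{ij}|^2\,dt}{(1-t)\lambda_i+t\lambda_j}
 =\sum_{i,j}|\delta_{ij}|^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}=\psi''(u).
\end{equation}
Therefore $\mathcal I[\max_\K q^v_u]=\frac12[\psi(1)+\psi(-1)]-\psi(0)=\ln2-H(v|B')$. The maximization over $\K_w$ splits into two problems of the same form, one for each value $c$ of $w$. Their values are $\re\ev{p^{v|w}_u,1_{w=c}\,v\xi}$. Thus
\begin{align}
 \mathcal I\big[\re\ev{p^{v|w}_u,1_{w=c}\,v\xi}\big]&=\Pr(w=c)\big[\ln2-H(v|B',w=c)\big],\label{eq:local}\\
 \mathcal I\big[\epsilon_u^{v|w}\big]&=I_{vw}.\label{eq:gap}
\end{align}

Define the residual $r^v_u\coloneqq v\xi-(1+uv)\zeta^v_u$. We have
\begin{equation}
 \big\|p^{v|w}_u-\zeta^v_u\big\|^2\leq\frac{\epsilon^{v|w}_u}{1-|u|},\qquad
 \big\|\Pi_wr^v_u\big\|^2\leq(1+|u|)\,\epsilon^{v|w}_u.
 \label{eq:two-estimates}
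\end{equation}
The first estimate follows by expanding $q^v_u$ about $p_u^{v|w}$. The second follows by evaluating $q^v_u$ at $\zeta^v_u+\Pi_wr^v_u/(1+|u|)$. In terms of the self-adjoint contraction $m_v\coloneqq\Pi v\Pi$ on $\K$,
\begin{equation}
 \zeta^v_u=m_v(1+um_v)^{-1}\xi,\qquad r^v_u=(1-\Pi)\,v\,(1+um_v)^{-1}\xi.
 \label{eq:explicit}
\end{equation}
For $0<u<1$, define the even parts
\begin{equation}
 o^v_u\coloneqq\tfrac12(\zeta^v_u+\zeta^v_{-u})=m_v(1-u^2m_v^2)^{-1}\xi,\qquad
 \bar\epsilon^{\,v|w}_u\coloneqq\tfrac12\big(\epsilon^{v|w}_u+\epsilon^{v|w}_{-u}\big).
\end{equation}
Equation~\eqref{eq:gap} then reads $\int_0^1\!\int_0^1(1-u)\bar\epsilon^{\,v|w}_u\,du\,dt=I_{vw}$.

\step{Comparing the maximizers for $x$ and $y$.}
Where $z=1$, we have $y=x$, so $p^{y|z}_u=p^{x|z}_u$ there. Where $z=-1$, we have $y=-x$, so $p^{y|z}_u=-p^{x|z}_{-u}$ there. Consequently,
\[
 p^{y|z}_u+p^{y|z}_{-u}=z\big(p^{x|z}_u+p^{x|z}_{-u}\big).
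\]
Applying the first estimate in~\eqref{eq:two-estimates} to these four vectors gives
\begin{equation}
 \|o^y_u-zo^x_u\|^2\leq\frac2{1-u}\big(\bar\epsilon^{\,x|z}_u+\bar\epsilon^{\,y|z}_u\big).
 \label{eq:compare}
\end{equation}

\step{Knowledge of $y$ is nearly all or nothing.}
Define $\tau\coloneqq\ev{\xi,m_y^2(1-m_y^2)\xi}$ and $h_u\coloneqq(1-\Pi)yo^y_u$. Then
\[
 \|h_u\|^2=\ev{o^y_u,(1-m_y^2)o^y_u}\geq\tau.
\]
By~\eqref{eq:explicit}, $2uh_u=r^y_{-u}-r^y_u$. The second estimate in~\eqref{eq:two-estimates} therefore gives $\|\Pi_xh_u\|^2\leq(1+u)u^{-2}\,\bar\epsilon^{\,y|x}_u$. On the other hand, $xo^x_u-\Pi yo^y_u$ belongs to $\K_x$ and differs from $h_u$ by $y(o^y_u-zo^x_u)$. So~\eqref{eq:compare} bounds $\|(1-\Pi_x)h_u\|^2$. Adding the two components,
\begin{equation}
 \tau\leq\frac{1+u}{u^2}\,\bar\epsilon^{\,y|x}_u+\frac2{1-u}\big(\bar\epsilon^{\,x|z}_u+\bar\epsilon^{\,y|z}_u\big).
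\end{equation}
Multiply by $u^2(1-u)^2$, whose integral over $[0,1]$ is $1/30$, and integrate in $u$ and $t$:
\begin{equation}
 \int_0^1\tau\,dt\leq30\,(I_{xy}+2I_{xz}+2I_{yz})\leq60\,\Sigma.
 \label{eq:all-or-nothing}
\end{equation}

\step{Estimating $\Theta$.}
Equation~\eqref{eq:local} gives $\Theta=\ev y\ln2-\mathcal I[\re\ev{p^{x|y}_u,z\xi}]$. We make two replacements. First, replace $p^{x|y}_u$ by $\zeta^x_u$. By~\eqref{eq:two-estimates}, Cauchy--Schwarz, and $\mathcal I[(1-|u|)^{-1}]=1$, the error is at most $\sqrt{I_{xy}}$. The integral becomes
\[
 \int_0^1\!\int_0^1(1-u)\re\ev{zo^x_u,\xi}\,du\,dt.
\]
Second, replace $zo^x_u$ by $o^y_u$. By~\eqref{eq:compare} and Cauchy--Schwarz, the error is at most $\sqrt{2(I_{xz}+I_{yz})}$. The two errors sum to at most $\sqrt{3\Sigma}$.

Since $\ev y=\ev{\xi,m_y\xi}$, what remains is $\int_0^1\ev{\xi,\varphi(m_y)\xi}\,dt$, where
\begin{equation}
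 \varphi(m)\coloneqq m\ln2-\int_0^1\frac{(1-u)m}{1-u^2m^2}\,du
 =\int_0^1\frac{u^2}{1+u}\,\frac{m(1-m^2)}{1-u^2m^2}\,du.
\end{equation}
For $|m|\leq1$, we have $1-u^2m^2\geq\sqrt{(1-u^2)(1-m^2)}$ and $u^2/(1+u)\leq u/2$. Hence $|\varphi(m)|\leq\frac12\sqrt{m^2(1-m^2)}$. Jensen's inequality and~\eqref{eq:all-or-nothing} bound the remaining term in absolute value by $\frac12\sqrt{60\Sigma}=\sqrt{15\Sigma}$.
\end{proof}

\subsection{The two-qubit relation}
We now apply Lemma~\ref{lem:split} to each of two observers. When~\eqref{eq:RB} is nearly tight, their uncertainties add up to the probability of each outcome of a second qubit. If both uncertainties split equally, so must that probability.

\begin{theorem}[Uncertainty with a bias term]\label{thm:uncertainty}
Let $A$ consist of two qubits, and let $P$ be uniform on its fifteen nonidentity Pauli observables. Every state $\rho_{AA'B'}$ satisfies
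\begin{equation}
 \Ex_P\big[H(P|B')+H(P|A')\big]\geq1+\frac1{277}\,\Ex_P\ev P^2.
\end{equation}
\end{theorem}
\begin{proof}
Apply a uniformly random Clifford unitary to $A$. Let $y$ be the outcome of $\sZ_2$, and let $x$ and $x'$ be the outcomes of the alternative measurements $\sZ_1$ and $\sX_1$. Let $\Theta,\Sigma$ be the quantities of Lemma~\ref{lem:split} for $(x,y,B')$, and let $\Theta',\Sigma'$ be those for $(x',y,A')$. By~\eqref{eq:RB}, applied after the measurement of $y$,
\begin{equation}
 s_c\coloneqq\Pr(y=c)\big[H(x|B',y=c)+H(x'|A',y=c)-1\big]\geq0.
\end{equation}
Their sum $s\coloneqq s_++s_-$ is at most one. Their difference is $s_+-s_-=\Theta+\Theta'-\ev y$. Therefore
\[
 |\ev y|\leq\sqrt{46\Sigma}+\sqrt{46\Sigma'}+\sqrt s,
\]
and Cauchy--Schwarz gives
\begin{equation}
 \ev y^2\leq(138+138+1)\big(\Sigma/3+\Sigma'/3+s\big).
\end{equation}
All ordered pairs of distinct commuting nonidentity Pauli operators are Clifford equivalent. Thus $\Ex\Sigma/3=\Ex I(x;y|B')$, and likewise for $\Sigma'$. Finally,
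\[
 I(x;y|B')+I(x';y|A')+s=H(x|B')+H(x'|A')-1.
\]
Each of $x,x',y$ measures a uniformly random Pauli observable, up to sign, on the original state. Averaging proves the theorem.
\end{proof}

\section{The scrambling channel}\label{sec:scrambling}
We first give the two protocols that span the region. The converse then compares the entropy gained by revealing one more Pauli operator at different stages. Throughout, $a\coloneqq b+e$.

\subsection{Creating and spending entanglement}
Let Alice send halves of $a$ locally prepared Bell pairs through $\Sc$. Bob reports $V$, and Alice applies its complex conjugate to her halves. This restores the Bell pairs, and Bob holds $b$ of their transmitted halves. Hence $(0,0,b)$ is achievable.

For a pure input on $RA$, the father protocol~\cite{DHW04} achieves the triple $(0,\frac12I(R;B),-\frac12I(R;E))$, where $B$ and $E$ are the full output and environment. With a maximally entangled input to $\Sc$, these mutual informations are $2b$ and $2e$. Hence $(0,b,-e)$ is in the capacity region.

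\begin{proposition}[Achievability]\label{prop:achievable}
For all $b,e\geq1$, every triple with $R_c,R_q\geq0$ that satisfies~\eqref{eq:region} lies in the capacity region of $\Sc$.
\end{proposition}
\begin{proof}
Put $\theta\coloneqq(R_c+2R_q)/(2b)\in[0,1]$. Generate entanglement during the first fraction $1-\theta$ of the uses, and run the father protocol on the rest. This sends $R_q+R_c/2$ qubits per use, of which $R_c/2$ are used for dense coding. The net entanglement rate is $(1-\theta)b-\theta e-R_c/2$. The second inequality in~\eqref{eq:region} says exactly that this is at least $R_e$. All entanglement is generated or supplied before it is needed, and any surplus is discarded.
\end{proof}

\subsection{The entropy profile of an input}
Fix a state $\rho_{AB'}$. Regard Pauli operators on $A$, modulo phases, as a binary vector space. For a subspace $G$, let $\mathcal E_G$ delete all terms of the Pauli expansion on $A$ that lie outside $G$. This map is the twirl over the Pauli operators commuting with $G$, and $\mathcal E_G\mathcal E_{G'}=\mathcal E_{G\cap G'}$. Define
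\begin{equation}
 \Delta(G)\coloneqq a+S(B')-S\big(\mathcal E_G(V\rho V^\dagger)\big).
\end{equation}
Write $G+P$ for the span of $G$ and $P$. If $G\subseteq G'$ and $P\notin G'$, then
\begin{equation}
 \Delta(G+P)-\Delta(G)\leq\Delta(G'+P)-\Delta(G').
 \label{eq:supermodular}
\end{equation}
Indeed, by~\eqref{eq:twirl}, the right side is the relative entropy between the images of the state under $\mathcal E_{G'+P}$ and $\mathcal E_{G'}$. Applying $\mathcal E_{G+P}$ to both arguments gives the left side, because $(G+P)\cap G'=G$.

Let $G(k,l)$ be spanned by all Pauli operators on the first $k$ qubits and by $\sZ$ on each of the next $l$. Define $\bD(k,l)\coloneqq\Ex_V\Delta(G(k,l))$. Thus $\bD(k,l)$ is $k+l$ minus the average entropy, conditioned on $B'$, of $k$ qubits and $l$ measured bits. Clifford-equivalent subspaces have the same average. For $k+l<a$, define
\begin{equation}
 \mu(k,l)\coloneqq\bD(k,l+1)-\bD(k,l),\qquad
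 \nu(k,l)\coloneqq\bD(k+1,l)-\bD(k,l+1).
\end{equation}
These are the increments from adding first $\sZ$ and then $\sX$ on a fresh qubit. Write $(k,l)\preceq(k',l')$ when $k\leq k'$ and $k+l\leq k'+l'$.

\begin{lemma}[Ordering of increments]\label{lem:order}
Both $\mu$ and $\nu$ are nondecreasing with respect to $\preceq$, and $\mu(k,l)\leq\nu(k,l)$. If $k+l+2\leq a$, then $\nu(k,l)\leq\mu(k+1,l)$.
\end{lemma}
\begin{proof}
Each claim is an average of~\eqref{eq:supermodular}. For monotonicity, use $G(k,l)\subseteq G(k',l')$ and take the last qubit as the fresh one. For $\mu\leq\nu$, take $G=G(k,l)$, $G'=G+\sZ_a$, and $P=\sX_a$.

For the last claim, take $G=G(k,l)+\sZ_a$, $G'=G+\sX_a$, and $P=\sX_a\sZ_{a-1}$. A controlled-$\sZ$ gate maps $G+P$ to $G'$, so the left side of~\eqref{eq:supermodular} averages to $\nu(k,l)$. Since $G'+P=G'+\sZ_{a-1}$, the right side averages to $\mu(k+1,l)$.
\end{proof}

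\subsection{The cost and growth of a bias}
After applying $V$, measure the first $m$ qubits in the computational basis. Let $\beta_m$ be the squared expectation value of $\sZ_{m+1}$ in the resulting state, averaged over $V$ and the outcomes. Theorem~\ref{thm:uncertainty} charges for this bias with a small constant. We compensate by showing that the bias grows geometrically as more qubits are measured.

\begin{lemma}[Cost of a bias]\label{lem:cost}
If $m+2\leq a$, then $\nu(1,m)-\mu(0,m)\geq\beta_m/277$.
\end{lemma}
\begin{proof}
Condition on $V$ and the $m$ outcomes, and consider the state of the next two qubits and $B'$. Let $A'$ purify it. Inserting an independent random Clifford unitary on these two qubits changes none of the averages. Thus $\mu(0,m)$ is the average of $1-H(P|B')$, and $\beta_m$ is the average of $\ev P^2$, with $P$ as in Theorem~\ref{thm:uncertainty}. Moreover, $\nu(1,m)=\bD(2,m)-\bD(1,m+1)$ is the average entropy increase under pinching by $P$. By~\eqref{eq:pinch}, this is the average of $H(P|A')$. Apply Theorem~\ref{thm:uncertainty} to each conditional state.
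\end{proof}

\begin{lemma}[Growth of a bias]\label{lem:growth}
If $l+m+3\leq a$, then $\beta_{l+m}\geq\frac{15}{19}\,2^m\beta_l$.
\end{lemma}
\begin{proof}
Condition on $V$ and the first $l$ outcomes, and insert an independent random Clifford unitary on the remaining qubits. It then suffices to treat $l=0$ for an arbitrary state $\rho$ of dimension $N\geq2^{m+3}$. We may assume $\beta_0>0$.

Let $\gamma$ be the average of $\ev P\ev{P'}\ev{PP'}$ over ordered pairs of distinct commuting nonidentity Pauli operators. There are $(N^2-1)(N^2/2-2)$ such pairs. Expand $Y\coloneqq\rho-I/N$ in Pauli operators. In $\Tr Y^3$, the contributions of anticommuting pairs cancel between the two orders. Hence
\begin{equation}
 \Tr Y^2=\frac{N^2-1}N\,\beta_0,\qquad
 \Tr Y^3=\frac{(N^2-1)(N^2/2-2)}{N^2}\,\gamma.
 \label{eq:moments}
\end{equation}
Since $Y\leq I$, we have $\Tr Y^3\leq\Tr Y^2$, and so $\gamma\leq2N\beta_0/(N^2-4)$.

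Let $G$ be the group generated by $\sZ_1,\ldots,\sZ_m$. In the state $V\rho V^\dagger$, define
\[
 p\coloneqq2^{-m}\sum_{g\in G}\ev g,\qquad
 r\coloneqq2^{-m}\sum_{g\in G}\ev{g\sZ_{m+1}}.
\]
The all-zero outcome has probability $p$ and conditional bias $r/p$. By symmetry among the outcomes, $\beta_m=2^m\,\Ex[r^2/p]$, where $r^2/p$ is zero if $p=0$. Averaging over bit flips removes every product of expectation values whose Pauli operators do not multiply to the identity. Therefore
\begin{equation}
 \Ex r^2=2^{-m}\beta_0,\qquad
 \Ex[pr^2]=2^{-2m}\big[\beta_0+(2^m-1)\gamma\big]\leq\tfrac{19}{15}\,2^{-2m}\beta_0.
\end{equation}
The inequality uses $2^m\cdot2N/(N^2-4)\leq N^2/[4(N^2-4)]\leq4/15$. The claim follows from $\Ex[r^2/p]\geq(\Ex r^2)^2/\Ex[pr^2]$, which is Cauchy--Schwarz.
\end{proof}

\subsection{The capacity region}
\begin{theorem}[Capacities of the scrambling channel]\label{thm:main}
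Let $b\geq12$ and $e\geq1$. For every $\eta\in[0,1]$,
\begin{equation}
 U_\eta(\Sc)=\max\{\eta b,\ 2b-\eta(b+e)\}.
 \label{eq:U-exact}
\end{equation}
The capacity region of $\Sc$ is the set of triples with $R_c,R_q\geq0$ that satisfy~\eqref{eq:region}. In particular,~\eqref{eq:capacities} holds.

For all $b,e\geq1$, one has $U_{\eta_*}(\Sc)\leq\eta_*\log(2^b+1)$. The two capacities are at least the values in~\eqref{eq:capacities} and exceed them by at most $\log(1+2^{-b})$.
\end{theorem}
\begin{proof}
Let $Z$ be the computational-basis outcome of the $e$ discarded qubits, and put $\kappa\coloneqq\Ex_V[e-H(Z)]$. Lemma~\ref{lem:flag} becomes
\begin{equation}
 U_\eta(\Sc)\leq\eta b+\sup_{\rho_{AB'}}\Big\{\bD(b,0)-\eta\big[\bD(b,e)-\kappa\big]\Big\}.
 \label{eq:U-profile}
\end{equation}

\step{The bound for every $b$.}
Passing from $G(0,0)$ to $G(b,0)$ through $G(0,b)$ gives
\begin{equation}
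 \bD(b,0)=\sum_{j=0}^{b-1}\mu(0,j)+\sum_{j=0}^{b-1}\nu(j,b-1-j).
 \label{eq:path}
\end{equation}
Fix $0\leq l<e$. By Lemma~\ref{lem:order}, each of these $2b$ terms is at most $\nu(b-1,0)$, and $\nu(b-1,0)\leq\mu(b,0)\leq\mu(b,l)$. Hence $\bD(b,0)\leq2b\,\mu(b,l)$. Summing over $l$ gives
\[
 e\,\bD(b,0)\leq2b\big[\bD(b,e)-\bD(b,0)\big],
\]
which is $\bD(b,0)\leq\eta_*\bD(b,e)$.

The first identity in~\eqref{eq:moments} implies $\beta_0\leq1/(2^a+1)$. Shannon entropy is at least collision entropy, so Jensen's inequality gives
\begin{equation}
 \kappa\leq\log\Big(2^e\,\Ex_V\sum_z\Pr(Z=z)^2\Big)=\log\big(1+(2^e-1)\beta_0\big)\leq\log(1+2^{-b}).
\end{equation}
Thus~\eqref{eq:U-profile} gives $U_{\eta_*}\leq\eta_*\log(2^b+1)$. Theorem~\ref{thm:converse} and Proposition~\ref{prop:achievable} now prove the assertions for general $b$.

\step{Removing the bias term.}
Assume $b\geq12$. Fix $0\leq l<e$ and set $m\coloneqq b-2+l$, so that $m+3\leq a$. For $0\leq j\leq b-2$, Lemmas~\ref{lem:order} and~\ref{lem:cost} give
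\begin{equation}
 \mu(0,j)+\frac{\beta_m}{277}\leq\mu(0,m)+\frac{\beta_m}{277}\leq\nu(1,m)\leq\mu(2,m)\leq\mu(b,l).
\end{equation}
This improves the estimate for $b-1$ of the terms in~\eqref{eq:path}. Together with Lemma~\ref{lem:growth}, it yields
\begin{equation}
 \bD(b,0)\leq2b\,\mu(b,l)-\frac{b-1}{277}\cdot\frac{15}{19}\,2^{b-2}\beta_l
 \leq2b\big[\mu(b,l)-\beta_l\big].
 \label{eq:improved}
\end{equation}
The last step is the only use of $b\geq12$. It needs $2^{b-2}\geq\frac{2b}{b-1}\cdot\frac{19}{15}\cdot277$, and the right side is less than $766$ in this range.

A $\pm1$-valued variable with mean $r$ has entropy at least $1-r^2$. The chain rule and Clifford invariance therefore give $\kappa\leq\sum_{l<e}\beta_l$. Summing~\eqref{eq:improved} over $l$, we obtain
\[
 e\,\bD(b,0)\leq2b\big[\bD(b,e)-\bD(b,0)-\kappa\big].
\]
Equivalently, $\bD(b,0)\leq\eta_*[\bD(b,e)-\kappa]$. By~\eqref{eq:U-profile}, $U_{\eta_*}\leq\eta_*b$.

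\step{Other weights and the region.}
At $\eta=0$, the bracket in~\eqref{eq:flag} is $b-S(B|B')\leq2b$. At $\eta=1$, it is $b-I(Z;BB')\leq b$. Convex interpolation between the weights $0$, $\eta_*$, and $1$ gives the upper bound in~\eqref{eq:U-exact}. Theorem~\ref{thm:converse}, applied to the triples $(0,0,b)$ and $(0,b,-e)$, gives the lower bound. The same theorem at the weights $0$ and $\eta_*$ gives the two inequalities in~\eqref{eq:region}. Proposition~\ref{prop:achievable} shows that they are sufficient.
\end{proof}

\subsection{Benchmarks}
The unassisted capacity satisfies
\begin{equation}
 C(\Sc)\leq\log(1+2^{b-e}).
 \label{eq:unassisted}
\end{equation}
To see this, we use the purity method of~\cite{SS09}. Let $F_A$ and $F_B$ be the swap operators on two copies of $A$ and $B$. Expanding in Pauli operators shows that the Clifford average of $F_B$ is
\[
 2^{-b}\,\frac{4^a-4^b}{4^a-1}\,I+2^e\,\frac{4^b-1}{4^a-1}\,F_A.
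\]
The coefficients lie in $[0,2^{-b}]$ and $[0,2^{-e}]$. For every input to $n$ uses, the average purity of $B^n$ given the flags is therefore at most $(2^{-b}+2^{-e})^n$. Its average entropy is at least $-n\log(2^{-b}+2^{-e})$. Subtracting this from $nb$ bounds the Holevo information and proves~\eqref{eq:unassisted}. Table~\ref{tab:values} compares the quantities when half of the qubits are lost.

\begin{table}[ht]\centering
\caption{The channel $\mathcal S_{b,b}$ for $b\geq12$. Values are per channel use.}\label{tab:values}
\begin{tabular}{@{}lc@{}}\toprule
Quantity&Value\\\midrule
Unassisted classical capacity&at most $1$\\
Quantum capacity with feedback, $\Qfb$&$b/2$\\
Classical capacity with feedback, $\Cfb=U_{2/3}$&$2b/3$\\
Wilde's bound, $\UF=U_1$&$b$\\
Entanglement-assisted capacity, $U_0$&$2b$\\\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Why the weight is needed]
Use $\Sc$ in parallel with $b$ noiseless qubits. The ebits created in one use support dense coding in the next, which gives $2b$ bits per use. Consider any upper bound on $\Cfb$ that is subadditive under tensor products and equals $b$ on $b$ noiseless qubits. Its value on $\Sc$ must then be at least $b$. This applies to $\UF$ and its regularization~\cite[Proposition~5.3]{Wilde26}. For fixed $b$, the capacity itself tends to zero as $e$ grows.
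\end{remark}

\section{The phase-coupling channel}\label{sec:rocket}
The channel of Smith and Smolin has less symmetry than $\Sc$, but three commuting twirls suffice to bound its capacities to within a constant. We use a finite version, of the kind suggested in~\cite{SS09}.

Let $d$ be prime, and let $\sX$ and $\sZ$ now denote the shift and clock operators on $\mathbb C^d$. The channel $\mathcal R_d$ applies independent uniform qudit Clifford unitaries $V_1,V_2$ to its inputs $A_1,A_2$. It then applies $\sum_j\sZ^j\otimes\proj j$ and discards $A_2$. Bob receives the first qudit $B$ and the labels $V_1,V_2$.

\begin{theorem}[Phase-coupling capacities]\label{thm:rocket}
For every prime $d$,
\begin{equation}
 \tfrac23\log d\leq\Cfb(\mathcal R_d)\leq\tfrac23(\log d+1),\qquad
 \tfrac12\log d\leq\Qfb(\mathcal R_d)\leq\tfrac12(\log d+1).
\end{equation}
\end{theorem}
\begin{proof}
Smith and Smolin showed that one use with feedback creates a maximally entangled pair of qudits, and that one use consuming such a pair transmits a qudit perfectly~\cite{SS09}. These protocols and dense coding give the lower bounds.

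For the upper bounds, let $Z$ be the computational-basis outcome of the discarded qudit. Its measurement commutes with the phase gate. Just before that gate, the measured state has the form $\sigma=\sum_j\sigma^j_{A_1B'}\otimes\proj j_Z$. The gate preserves its entropy, so $S(\sigma)=S(BZB')$.

For $P\in\{\sZ,\sX,\sX\sZ\}$, define $\sigma_P\coloneqq\sum_jP^j\sigma^jP^{-j}$. Let $\mathcal T_P$ be the twirl generated by conjugation with $P^{-1}\otimes\sX$ on $A_1Z$. Direct substitution gives
\begin{equation}
 \mathcal T_P(\sigma)=\frac1d\sum_iP^{-i}\sigma_PP^i\otimes\proj i,\qquad
 S(\mathcal T_P(\sigma))=\log d+S(\sigma_P).
\end{equation}
The three twirls commute. Their generators have exponent vectors $(0,-1,1)$, $(-1,0,1)$, and $(-1,-1,1)$, which span $\mathbb Z_d^3$. Their composition therefore makes $A_1Z$ maximally mixed and independent of $B'$.

By~\eqref{eq:twirl} and data processing, the entropy increase caused by one twirl cannot grow when a commuting twirl is applied first. Thus
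\begin{equation}
 2\log d+S(B')-S(\sigma)\leq\sum_P\big[\log d+S(\sigma_P)-S(\sigma)\big].
\end{equation}
Each $P$ is Clifford conjugate to $\sZ$ up to a phase, so each $S(\sigma_P)$ has the same average over $V_1$ as $S(BB')$. We obtain
\begin{equation}
 2\,\Ex S(BZ|B')\leq\log d+3\,\Ex S(B|B').
\end{equation}
The Clifford group in prime dimension is a unitary two-design~\cite{GAE07}. The average collision probability of $Z$ is therefore at most $2/(d+1)$, and $\Ex H(Z)\geq\log d-1$. Lemma~\ref{lem:flag} gives
\[
 U_{2/3}(\mathcal R_d)\leq\tfrac43\log d-\tfrac23\,\Ex H(Z)\leq\tfrac23(\log d+1).
\]
Apply Theorem~\ref{thm:converse} with $\eta=2/3$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
\subsection{Summary}
The value of an ebit in a feedback code depends on the channel. For a Clifford scrambler that delivers $b\geq12$ qubits and loses $e\geq1$, it is $2b/(2b+e)$ bits. With this weight, the entanglement-of-formation potential gives the classical and quantum capacities exactly, and together with the entanglement-assisted bound it gives the whole trade-off region. No adaptive protocol achieves a higher rate than first creating Bell pairs and then spending them. The same method shows that the Smith--Smolin protocol is optimal to within an additive constant for the finite channel considered here.

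\subsection{Directions for further work}
All converses proved here are weak converses. A strong converse at the weighted threshold would need further ideas. We have not determined whether~\eqref{eq:capacities} is exact for $b\leq11$. The restriction comes from the constant in Theorem~\ref{thm:uncertainty}, which we did not optimize.

The supremum in~\eqref{eq:U} ranges over memories of unbounded dimension. A method for evaluating it on small channels would show how much the weight improves the amplitude-damping bound of~\cite{Wilde26}. We do not claim that $\min_\eta U_\eta$ is the feedback capacity of a general channel.

\end{document}
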